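# Single-Run Universality of a Minimum Complexity Quantum Reservoir: Linear Readout of the Dephasing Record

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum reservoir computing (QRC) aims to process time series with a fixed quantum system and a trained linear readout. Its universality theorems have relied on additional resources: a nonlinear readout, a quantum system selected for the task, or repeated experimental runs. In this work, we prove universality without any of them. We consider the uniform XX chain with random bipolar input weights, amplitude damping, and pure dephasing introduced by Song, Yang, Fan, and Tanaka. We realize the dephasing as the back-action of a continuous measurement. The output is an affine function of the $N$ single-qubit detector signals, integrated over the current time step. For nonnegative bounded inputs, one run of this chain approximates every fading memory filter in mean square as $N\to\infty$, uniformly over inputs and times. The dephasing rate must grow with $N$, but may do so arbitrarily slowly. All other hyperparameters are fixed, and we determine exactly for which values and input sets universality holds. On any finite set of input sequences, every target is computed with error $O(N^{-1/2})$ at all but finitely many fixed dephasing rates. The proof shows that averages along the chain isolate fourth-order interference processes, whose cascades form a complete family of iterated integrals of the input.

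## I. Introduction

Reservoir computing (RC) separates temporal information processing into two parts [1,2]. An untrained dynamical system supplies memory and nonlinearity, and a trained linear map combines the signals measured on it. The basic theoretical question is universality, that is, whether every filter with the fading memory property (FMP) can be approximated in this way [3]. Echo state networks are universal [4]. Linear simple cycle reservoirs with bipolar input weights are also universal when a nonlinear readout is allowed [5].

Quantum reservoir computing (QRC) uses a quantum system as the reservoir [6]. The first universality theorems for QRC apply polynomial readouts to exact expectation values, and select the reservoir from a class according to the target [7–10]. Gonon, Martínez-Peña, and Ortega obtained universality with linear readouts [11]. Their circuits are trained, and the recurrent state is estimated from repeated measurements and fed back classically. Benavoli and Binder proved universality under weak continuous measurement for linear quantum networks followed by a nonlinear classical readout [12]. Ehlers et al. proved universality of a single atom in front of a mirror [13]. Their theorem concerns the linear limit of the device, with powers of the measured quadrature averaged over repetitions. To our knowledge, no earlier theorem shows that an untrained quantum system supplies both the memory and the nonlinearity required for universality in a single run.

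Measurement is a central obstacle. It disturbs the state that carries the memory, and one outcome says little about an expectation value. Weak measurement protocols permit online operation and can turn the disturbance into a useful source of dissipation, but they usually obtain their features from an ensemble of trajectories [14,15].

Recently, Song et al. proposed a minimum complexity QRC consisting of a uniform XX chain with bipolar input weights, amplitude damping, and pure dephasing [16]. They established the echo state property (ESP) and the FMP, and found numerically that dephasing regulates memory and nonlinearity. Their readout uses the exact expectations of all $4^N$ Pauli strings. Which filters this architecture can approximate was not determined, even for that readout.

We answer this question with a much smaller readout. Local pure dephasing is the average effect of continuously measuring each qubit. The model of Ref. [16] can therefore produce $N$ detector signals with no change to its master equation. We prove that a memoryless linear readout of these signals is universal in one run, provided that the dephasing rate grows slowly with the length of the chain. Nothing in the reservoir depends on the target, and both back-action and shot noise are included. We also give necessary and sufficient conditions on the remaining hyperparameters, and prove a version for finite input sets that requires no strong dephasing.

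The proof builds on several known ideas. Strong dephasing leads to classical rate equations at second order [17], and fourth-order corrections have been derived for Rydberg gases [18]. One of our estimates follows Araki's counting argument for one-dimensional systems [19]. The limiting functionals are Volterra integrals with exponential-polynomial kernels, related to those in Ref. [3] and to the exponentially fading memory signature [20]. The new step is to isolate such integrals of every order from single-qubit signals, using the input signs as labels, with estimates uniform in the length of the chain and in time.

Section II defines the monitored QRC, and Sec. III states the universality theorems. Section IV identifies the mechanism behind them. Section V discusses their scope. All proofs are given in Appendix A.

## II. Monitored QRC

We keep the input layer and the reservoir of Ref. [16] and change only the readout. We write $\alpha,J,h,\kappa,\gamma$ for the hyperparameters denoted there by $\alpha_{\rm in},J,h_{\rm z},\gamma_{\rm ad},\gamma_{\rm pd}$.

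### A. Input layer

Let $D\subset\mathbb R^d$ be a compact set containing $0$ and at least one other point. The main example is $D=[0,1]^d$. The input $u[n]\in D$ is applied during the interval $n-1<t\le n$, and $u[n]=0$ for $n\le0$.

Let $W=(W_{j\mu})_{j\ge1,\,1\le\mu\le d}$ be an array of independent uniform signs. A chain of $N$ qubits uses its first $N$ rows. The array is drawn once, and $\mathbb E_W$ denotes the average over this draw.

The *history* at step $n$ is $\mathbf u=(u_0,u_1,\ldots)$, where $u_k=u[n-k]$. Let $\mathcal U=D^{\mathbb N_0}$ carry the product topology. The histories that occur in a run form the dense subset $\mathcal U_0$ of sequences with finitely many nonzero entries. A causal time-invariant filter with the FMP produces the output $f(\mathbf u)$ for a continuous real function $f\in C(\mathcal U)$ [3,4]. Vector outputs can be treated componentwise.

### B. Quantum reservoir

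For an input $u\in D$, the Hamiltonian is

$$
H_u=J\sum_{j=1}^{N-1}(X_jX_{j+1}+Y_jY_{j+1})+h\sum_{j=1}^NZ_j+\alpha\sum_{j=1}^N\sum_{\mu=1}^dW_{j\mu}u_\mu X_j .
\tag{1}
$$

Set $\hat n_j=\sigma_j^+\sigma_j^-=(I+Z_j)/2$ and $A\circ B=(AB+BA)/2$. The state obeys $\dot\rho=L_u(\rho)$, where

$$
L_u(\rho)=-i[H_u,\rho]+\kappa\sum_j\left(\sigma_j^-\rho\sigma_j^+-\hat n_j\circ\rho\right)+\gamma\sum_j\left(Z_j\rho Z_j-\rho\right),
\tag{2}
$$

with $\kappa\ge0$ and $\gamma>0$. We denote the propagator from time $t'$ to time $t$ by $\Lambda_{t,t'}$, and its adjoint by $\Lambda_{t,t'}^*$. The chain starts in the product state $\rho_0$ in which every $\hat n_j$ equals zero. This state is stationary under zero input.

### C. Readout

We realize the last term of Eq. (2) by measuring every $Z_j$ continuously, with any fixed efficiency $\eta\in(0,1]$. The conditional state $\rho_{\rm c}$ and the records $Q_j$ satisfy [21]

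$$
\begin{aligned}
\mathrm d\rho_{\rm c}&=L_u(\rho_{\rm c})\,\mathrm dt+2\sqrt{\eta\gamma}\sum_j\bigl(Z_j\circ\rho_{\rm c}-\operatorname{Tr}(Z_j\rho_{\rm c})\rho_{\rm c}\bigr)\,\mathrm dB_j,\\
\mathrm dQ_j&=2\sqrt{\eta\gamma}\,\operatorname{Tr}(Z_j\rho_{\rm c})\,\mathrm dt+\mathrm dB_j,
\end{aligned}
$$

where the $B_j$ are independent Brownian motions. We write $\mathbb E$ for the average over measurement outcomes at fixed $W$ and fixed input. Then $\rho=\mathbb E\rho_{\rm c}$ evolves under Eq. (2).

The *single-run readout* has the features and output

$$
x_j=\frac12+\frac{Q_j(n)-Q_j(n-1)}{4\sqrt{\eta\gamma}},\qquad y=c_0+\sum_{j=1}^Nc_jx_j
\tag{3}
$$

at step $n$. The real weights $c_j$ do not depend on $n$. Records from earlier steps are discarded, and there is no reset or feedback.

We use only the standard formulas for the first two moments of a continuous measurement record [21,22]. In our normalization, they read

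$$
\begin{aligned}
\mathbb Ex_j&=\int_{n-1}^n\operatorname{Tr}(\rho(t)\hat n_j)\,\mathrm dt,\\
\operatorname{Cov}(x_j,x_k)&=\frac{\delta_{jk}}{16\eta\gamma}+\iint_{n-1<t'<t<n}\bigl(G_{jk}(t,t')+G_{kj}(t,t')\bigr)\,\mathrm dt'\,\mathrm dt,
\end{aligned}
\tag{4}
$$

where

$$
G_{jk}(t,t')=\operatorname{Tr}\!\left[\rho(t')\bigl(\hat n_k\circ\Lambda^*_{t,t'}(\hat n_j)\bigr)\right]-\operatorname{Tr}(\rho(t)\hat n_j)\operatorname{Tr}(\rho(t')\hat n_k).
\tag{5}
$$

These moments depend on the step only through its history. We define the approximation error by

$$
\mathcal E_N(f)=\inf_{c_0,\ldots,c_N}\ \sup_{\mathbf u\in\mathcal U_0}\left(\mathbb E\,|y-f(\mathbf u)|^2\right)^{1/2}.
\tag{6}
$$

It is the root mean squared error of one run, in the worst case over all input sequences and all time steps.

We also consider the *ideal readout*, in which $x_j=\operatorname{Tr}(\rho(n)\hat n_j)$. This is the readout of Ref. [16] restricted to $I,Z_1,\ldots,Z_N$. Unless a readout is specified, each result below holds for both.

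## III. Universal approximation property

In Subsec. III A, we characterize the hyperparameters and input sets for which the chain is universal. In Subsec. III B, we hold the dephasing rate fixed as well, and treat finite sets of input sequences.

### A. Fading memory filters

**Theorem III.1 (Single-run universality).** *Fix $\alpha,J,h\in\mathbb R$, $\kappa\ge0$, and $\eta\in(0,1]$. Let the $N$-qubit chain have dephasing rate $\gamma_N>0$, where $\gamma_N\to\infty$ and $\log\gamma_N/\log N\to0$. The following statements are equivalent.*

*(i) $\alpha J\kappa\ne0$ and $D\cap(-D)=\{0\}$.*

*(ii) For almost every $W$, we have $\mathcal E_N(f)\to0$ for every $f\in C(\mathcal U)$.*

*(iii) For at least one $W$, we have $\mathcal E_N(f)\to0$ for every $f\in C(\mathcal U)$.*

*Proof.* See Appendix A 5. ∎

For example, one may take $D=[0,1]^d$, $\alpha=J=\kappa=1$, $h=0$, and $\gamma_N=\log(N+1)$. A single draw of the input signs then gives one sequence of reservoirs that serves every task.

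The condition on $D$ reflects a symmetry: populations do not change when the whole input sequence changes sign. Shifting the data into $[0,1]^d$, as in all benchmark and prediction tasks of Ref. [16], removes this obstruction. The condition $\kappa\ne0$ agrees with the known loss of input dependence in unital reservoirs [16,23].

The next statement separates the roles of the dephasing rate and the number of qubits.

**Proposition III.2 (Error bound).** *Assume condition (i) of Theorem III.1. There is $\gamma_*>0$, depending only on $\alpha,J,\kappa,D$, with the following property. For every $f\in C(\mathcal U)$ and $\varepsilon>0$, there are $K\in\mathbb N$ and $C<\infty$ such that*

$$
\mathbb E_W\,\mathcal E_N(f)\le\varepsilon+\frac C\gamma+\frac{C\gamma^K}{\sqrt N}
\tag{7}
$$

*for all $N\ge1$ and $\gamma\ge\gamma_*$. For $f$ in a dense subspace of $C(\mathcal U)$, one may take $\varepsilon=0$.*

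*Proof.* See Appendix A 5. ∎

On this dense subspace, the choice $\gamma=N^{1/(2K+2)}$ gives an error $O(N^{-1/(2K+2)})$. The required number of qubits is then polynomial in the inverse accuracy, with an exponent that depends on the target.

Universality also determines the large-$N$ limit of the information processing capacity (IPC) [24]. The capacity of a nonzero target $z$ is $\|Pz\|^2/\|z\|^2$, where $P$ is the orthogonal projection in $L^2$ onto the span of the features.

**Corollary III.3 (Saturation of the IPC profile).** *In the setting of Theorem III.1, assume condition (i). The reservoir has the ESP and the FMP for all large $N$. For almost every $W$, every Borel probability measure on $\mathcal U$, and every nonzero square-integrable target, the capacity with respect to $1,\langle Z_1\rangle,\ldots,\langle Z_N\rangle$ tends to one. The same therefore holds for the full Pauli readout.*

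*Proof.* See Appendix A 6. ∎

### B. Finite input sets at a fixed dephasing rate

For $U\subset\mathcal U_0$, let $\mathcal E_N^U(f)$ be the error in Eq. (6) with the supremum restricted to $U$.

**Theorem III.4 (Computation at a fixed dephasing rate).** *Assume condition (i) of Theorem III.1, and let $U\subset\mathcal U_0$ be finite and nonempty. For all but finitely many $\gamma>0$, there is $C<\infty$ such that*

$$
\mathbb E_W\,\mathcal E_N^U(f)\le\frac{C\max_U|f|}{\sqrt N}
\tag{8}
$$

*for every $N$ and every $f:U\to\mathbb R$. For these rates, almost surely, $\mathcal E_N^U(f)\to0$ for every such $f$.*

*Proof.* See Appendix A 7. ∎

If $D$ is finite, there are only countably many sets $U$. Thus, outside a countable set of dephasing rates, one fixed setting of all five hyperparameters computes every function of input words of any prescribed length. For $D=\{0,1\}$, a sufficiently long chain evaluates any given Boolean function in one run, with error probability $O(1/N)$ over the signs and outcomes after thresholding. This includes weak dephasing.

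## IV. Memory and nonlinearity of the monitored chain

We now construct the readout. Subsection IV A expands the dynamics into paths. Subsection IV B shows that a weighted average along the chain selects the paths containing a prescribed product of input signs. Subsection IV C evaluates their sum under strong dephasing. Throughout this section, $\kappa>0$, and constants may depend on $\alpha,J,h,\kappa,\eta,D$.

### A. Path expansion

A *monomial* $p$ is a tensor product of factors from $\{I,\hat n,\sigma^+,\sigma^-\}$ with finitely many nonidentity factors. Its support is the set of sites carrying those factors. Let $O(p)$ be the set of sites carrying $\sigma^\pm$, let $|p|_\sigma=|O(p)|$, and let $|p|_n$ count the factors $\hat n$. We call $p$ *diagonal* if $O(p)$ is empty.

In the Heisenberg picture, the two dissipators and the field $h$ together multiply $p$ by $-\lambda(p)$, where

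$$
\lambda(p)=\kappa|p|_n+\left(\frac\kappa2+2\gamma\right)|p|_\sigma-2ih\left(|p|_+-|p|_-\right).
\tag{9}
$$

Here $|p|_\pm$ counts the factors $\sigma^\pm$. We call the remaining terms of the generator *events*:

- A *bond event* $e=\{j,j+1\}$ acts by $V_e=iJ[X_jX_{j+1}+Y_jY_{j+1},\,\cdot\,]$.
- A *drive event* $e=(j,\mu)$, located at site $j$, acts by $V_e=i\alpha[X_j,\,\cdot\,]$. In the generator, it is multiplied by $W_{j\mu}u_\mu$.

Let $\langle p'|V_e|p\rangle$ be the coefficient of $p'$ in $V_ep$. If it is nonzero, two properties hold.

**(P1)** The event $e$ meets the support of $p$, and $p'$ agrees with $p$ outside the sites of $e$.

**(P2)** The set $O(p')$ is the symmetric difference of $O(p)$ and the set of sites of $e$.

The first property is locality. For the second, note that $O(p)$ consists of the sites $j$ at which $Z_j$ anticommutes with $p$. The Hamiltonian term defining $e$ anticommutes with $Z_j$ exactly at the sites of $e$.

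It is convenient to measure time backward. For $\mathbf u\in\mathcal U_0$ and $\tau\ge0$, define the *signal* $\mathbf u^\tau(s)=u_{\lfloor s+\tau\rfloor}$ for $s\ge0$. It gives the input applied $s$ time units before time $n-\tau$. For a signal $v$, set $v_e=1$ for bond events and $v_e=v_\mu$ for $e=(j,\mu)$.

**Definition IV.1 (Paths).** A *path* of length $|\pi|=m$ is a sequence $\pi=(p_0,e_1,p_1,\ldots,e_m,p_m)$ such that

$$
\langle\pi\rangle:=\prod_{i=1}^m\langle p_i|V_{e_i}|p_{i-1}\rangle\ne0 .
$$

Its *sign* $\chi_\pi$ is the formal product of the variables $W_{j\mu}$ over its drive events, reduced by $W_{j\mu}^2=1$. With $s_0=0$, its *amplitude* is

$$
A_\pi(v;t)=\langle\pi\rangle\int_{0<s_1<\cdots<s_m<t}e^{-\lambda(p_m)(t-s_m)}\prod_{i=1}^me^{-\lambda(p_{i-1})(s_i-s_{i-1})}v_{e_i}(s_i)\,\mathrm ds .
\tag{10}
$$

The path is *closed* if $p_m=I$.

If $v$ is the signal seen from time $t$, the Dyson series of the finite chain is

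$$
\Lambda^*_{t,t'}(p)=\sum_{\pi:\,p_0=p}\chi_\pi(W)\,A_\pi(v;t-t')\,p_{|\pi|}.
\tag{11}
$$

The expectation of an operator in $\rho_0$ is its coefficient of $I$. Since $\rho_0$ commutes with each bond Hamiltonian, the last event of a closed path is a drive event. The amplitude of a closed path is therefore independent of $t$ once $v$ vanishes on $[t,\infty)$. We denote this value by $A_\pi(v)$ and obtain

$$
\operatorname{Tr}(\rho(t)p)=\sum_{\pi\text{ closed},\ p_0=p}\chi_\pi(W)A_\pi(v).
\tag{12}
$$

Paths and amplitudes are defined in the same way on the infinite chain $\mathbb Z$. Let $\mathcal P$ be the set of closed paths on $\mathbb Z$ that start at $\hat n_0$. It contains finitely many paths of each length.

**Lemma IV.2 (Uniform convergence and decay of correlations).** *There is $\gamma_*>0$, depending only on $\alpha,J,\kappa,D$, such that the bounds below hold in each of the following regimes.*

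*(A) The rate satisfies $\gamma\ge\gamma_*$, and all histories in $\mathcal U_0$ are allowed.*

*(B) The rate is a complex number with $\operatorname{Re}\gamma>-\kappa/4$, and only histories with $u_k=0$ for $k\ge T$ are allowed, for a fixed $T\in\mathbb N$.*

*For every $m$,*

$$
\sum_{\pi\in\mathcal P,\ |\pi|=m}\ \sup_v|A_\pi(v)|\le C\,2^{-m},
\tag{13}
$$

*where $v$ ranges over the signals of allowed histories. If $\gamma$ is real and positive and $0\le t-t'\le1$, then*

$$
|G_{jk}(t,t')|\le C\,2^{-|j-k|/4}.
\tag{14}
$$

*The constant $C$ is independent of $N$, $W$, and $\gamma$. In regime (B), it may depend on $T$.*

*Proof.* See Appendix A 1. ∎

### B. Self-averaging along the chain

A *word* is a finite sequence $w=((\ell_i,\mu_i,\nu_i))_{i=1}^q$, where $q\ge1$, the $\ell_i$ are positive integers, and $\mu_i,\nu_i\in\{1,\ldots,d\}$. Define

$$
a_1=\ell_1,\qquad a_{i+1}=a_i+2+\ell_{i+1},\qquad R=a_q+2,\qquad K(w)=R+q,
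$$

and

$$
\chi_w=\prod_{i=1}^qW_{a_i,\mu_i}W_{a_i+2,\nu_i}.
\tag{15}
$$

The word marks $q$ intervals $[a_i,a_i+2]$, the $i$th of which is preceded by a gap of $\ell_i$ bonds. For any product of signs $\chi$, let $\chi^{(j)}$ be its translate by $j$ sites. We associate with $w$ the linear readout and the path sum

$$
S_w=\frac1N\sum_{j=1}^{N-R}\chi_w^{(j)}(W)\,x_j,\qquad
F_w(v)=\sum_{\pi\in\mathcal P:\ \chi_\pi=\chi_w}A_\pi(v).
\tag{16}
$$

For real $\gamma$, the sum $F_w$ is real. Indeed, replacing every monomial of a path by its adjoint conjugates the amplitude and preserves the sign.

For a functional $F$ of signals, set $\overline F(\mathbf u)=\int_0^1F(\mathbf u^\tau)\,\mathrm d\tau$ for the single-run readout, and $\overline F(\mathbf u)=F(\mathbf u^0)$ for the ideal readout.

**Proposition IV.3 (Self-averaging).** *Let $\gamma>0$. In either regime of Lemma IV.2, define*

$$
\Delta_{w,N}(W)=\sup_{\mathbf u}\left(\mathbb E\,|S_w-\overline F_w(\mathbf u)|^2\right)^{1/2},
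$$

*where the supremum is over the allowed histories. Then*

$$
\left(\mathbb E_W\Delta_{w,N}^4\right)^{1/4}\le C_w/\sqrt N .
\tag{17}
$$

*In regime (A), $C_w$ is independent of $\gamma$. In regime (B), it may depend on $\gamma$ and $T$.*

*Proof.* See Appendix A 2. ∎

The same spatial average suppresses both the shot noise and the unwanted paths. It takes the place of an ensemble of runs.

### C. Strong dephasing

Let $g_\ell(t)=t^\ell e^{-\kappa t}/\ell!$. For a word $w$, define

$$
I_w(v)=\int_{(0,\infty)^q}\prod_{i=1}^qg_{\ell_i}(t_i)\,v_{\mu_i}(t_1+\cdots+t_i)\,v_{\nu_i}(t_1+\cdots+t_i)\,\mathrm dt .
\tag{18}
$$

**Proposition IV.4 (Leading term of the selected paths).** *For every word $w$, there is $C_w<\infty$ such that*

$$
\sup_v\left|\gamma^{K(w)}F_w(v)-\zeta_wI_w(v)\right|\le\frac{C_w}\gamma
\tag{19}
$$

*for all $\gamma\ge\gamma_*$, where*

$$
\zeta_w=-\tfrac12\,(2J^2)^{\ell_1+\cdots+\ell_q}\,(4\alpha^2J^2)^q .
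\tag{20}
$$

*Proof.* See Appendix A 3. ∎

Equation (18) describes a cascade of filters and multiplications. Across a gap, population moves by incoherent hopping and is damped, which produces the memory kernel $g_{\ell_i}$. Across a marked interval, two drive events interfere with two bond events, which multiplies the transmitted signal by $v_{\mu_i}v_{\nu_i}$.

The interference is essential to this construction. For scalar inputs, the second-order rate equations contain the drive only through $(W_{j1}u)^2=u^2$, and they assign the same population to every site. The features in Eq. (18) come from corrections to those equations.

**Lemma IV.5 (Completeness of the cascades).** *Equation (18) defines functions $\overline I_w\in C(\mathcal U)$. If $D\cap(-D)=\{0\}$, these functions and the constants span a dense subspace of $C(\mathcal U)$.*

*Proof.* See Appendix A 4. ∎

The readout is now explicit. If a finite sum $\beta_0+\sum_w\beta_w\overline I_w$ approximates the target, we use

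$$
y=\beta_0+\sum_w\frac{\beta_w\gamma^{K(w)}}{\zeta_w}\,S_w .
\tag{21}
$$

This has the form of Eq. (3). The weight of each detector is a polynomial in the input signs of nearby qubits.

## V. Conclusion

We have shown that the minimum complexity architecture of Ref. [16] is a universal reservoir computer when its dephasing is read as a measurement. One trajectory and a linear readout of $N$ local signals suffice. Amplitude damping provides fading memory, the bipolar input weights label the nonlinear responses, and dephasing both orders these responses by size and supplies the record from which they are read.

The results have two limitations. First, the construction is not efficient for complicated targets. The signal of a word is of order $\gamma^{-K(w)}$, so the required chains can be very long, and no quantum advantage is claimed. Second, universality on all of $\mathcal U$ is proved only for a dephasing rate that tends to infinity. At a fixed rate, we have the bound (7) and Theorem III.4. Whether a fixed rate suffices for all fading memory filters remains open.

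## Appendix A: Proofs

### 1. Proof of Lemma IV.2

Let $\bar v_e=1$ for bond events and $\bar v_e=\max_{u\in D}|u_\mu|$ for $e=(j,\mu)$. Each site belongs to at most $d+2$ events, each acting on at most two qubits. Hence there is $b>0$, depending only on $\alpha,J,D$, such that

$$
\sum_{e\text{ containing }j}\ \sum_{p'}\bar v_e\,|\langle p'|V_e|p\rangle|\le b
\tag{A1}
$$

for every site $j$ and monomial $p$.

We first describe the expansion of the first term of Eq. (5). For a monomial $p$, the operator $\hat n_k\circ p$ equals $\tilde p$ or $\tilde p/2$, where $\tilde p$ is a monomial. It agrees with $p$ outside $k$ and satisfies $O(\tilde p)=O(p)$. By Eqs. (11) and (12), the term is therefore a sum over pairs $(\pi,\pi')$. Here $\pi$ runs from $\hat n_j$ to some $p$, and $\pi'$ is a closed path starting at $\tilde p$. Each summand has modulus at most $|A_\pi(v;t-t')A_{\pi'}(v')|$, where $v'$ is the signal seen from time $t'$. Along with Eq. (13), we prove

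$$
\sum_{|\pi|+|\pi'|=m}|A_\pi(v;t-t')A_{\pi'}(v')|\le C(m+1)2^{-m}.
\tag{A2}
$$

*Regime (A).* Set $\theta=\min\{1,\kappa/(2b)\}$ and $\gamma_*=b/\theta^2$. An event that meets $O(p)$ lowers $|p|_\sigma$ by at most two. By (P1) and (P2), any other event acting nontrivially on $p$ meets a factor $\hat n$ and raises $|p|_\sigma$. For $\gamma\ge\gamma_*$, Eq. (A1) thus gives

$$
\begin{aligned}
\sum_{e,p'}\bar v_e|\langle p'|V_e|p\rangle|\,\theta^{|p'|_\sigma}
&\le\left(b\theta^{-2}|p|_\sigma+b\theta|p|_n\right)\theta^{|p|_\sigma}\\
&\le\tfrac12\operatorname{Re}\lambda(p)\,\theta^{|p|_\sigma}.
\end{aligned}
\tag{A3}
$$

We claim that, for every $p$ and $t\ge0$,

$$
\sum_{p_0=p,\ |\pi|=m}\theta^{|p_m|_\sigma}\sup_v|A_\pi(v;t)|\le2^{-m}\theta^{|p|_\sigma}.
\tag{A4}
$$

This is clear for $m=0$. It is also clear for $p=I$, because $V_eI=0$. Otherwise, separate the first event in Eq. (10) and apply the induction hypothesis to the rest of the path. Equation (A3) and $\int_0^te^{-s\operatorname{Re}\lambda(p)}\mathrm ds\le1/\operatorname{Re}\lambda(p)$ supply the additional factor $1/2$.

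For a closed path, define

$$
M_\gamma(\pi)=|\langle\pi\rangle|\prod_{i=1}^m\frac{\bar v_{e_i}}{\operatorname{Re}\lambda(p_{i-1})}.
$$

Integration over the differences $s_i-s_{i-1}$ gives $\sup_v|A_\pi(v)|\le M_\gamma(\pi)$. Iteration of Eq. (A3) gives

$$
\sum_{\pi\text{ closed},\ p_0=p,\ |\pi|=m}M_\gamma(\pi)\le2^{-m}\theta^{|p|_\sigma}.
\tag{A5}
$$

This proves Eq. (13). To obtain Eq. (A2), fix $|\pi|$, sum over $\pi'$ using Eq. (A5), and then sum over $\pi$ using Eq. (A4).

*Regime (B).* All exponential factors in Eq. (10) have modulus at most one. For a pair with $|\pi|=m_1$ and $|\pi'|=m-m_1$, the domain of the time integrals has volume at most $T^{m-m_1}/[m_1!(m-m_1)!]$. These bounds sum over $m_1$ to $(1+T)^m/m!$.

Fix $m_1$ and list the $m$ events of the pair in order. Call a site *visited* if it is $j$, $k$, or a site of an earlier event. The visited set is a union of at most two intervals and contains the support of the current monomial. By (P1), the next event either lies inside this set or is one of at most four bonds that enlarge it by one site.

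Suppose that exactly $r$ events enlarge the set. It then never has more than $r+2$ sites. By Eq. (A1), the sum of $|\langle\pi\rangle\langle\pi'\rangle|\prod_e\bar v_e$ over such pairs is at most

$$
\binom mr(4b)^r\bigl(b(r+2)\bigr)^{m-r}.
$$

With $z=2b(1+T)$, the left side of Eq. (A2) is consequently at most

$$
2^{-m}\sum_{r=0}^m\frac{(4z)^r}{r!}\,\frac{(z(r+2))^{m-r}}{(m-r)!}
\le2^{-m}\sum_{r\ge0}\frac{(4z)^re^{z(r+2)}}{r!}
=2^{-m}e^{2z+4ze^z}.
$$

The same count for one closed path proves Eq. (13).

*Decay of correlations.* For $j=k$, Eq. (14) follows from Eq. (A2). For $j\ne k$, remove the bond $\{i,i+1\}$ with $i=\lfloor(j+k)/2\rfloor$ from the Hamiltonian. Both the initial state and the dynamics then factorize across this bond, so $G_{jk}=0$ in the cut chain.

The expansions for the cut chain are obtained by deleting the paths, or pairs of paths, that use the removed bond. By (P1), each deleted term has total length at least $|j-k|/2$. Each of the three traces in Eq. (5) therefore changes by at most

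$$
\sum_{m\ge|j-k|/2}C(m+1)2^{-m}\le C'2^{-|j-k|/4}.
$$

Since populations lie in $[0,1]$, Eq. (14) follows. ∎

### 2. Proof of Proposition IV.3

By Eqs. (4) and (14), for every $W$ and every allowed history,

$$
\operatorname{Var}S_w\le\frac1{N^2}\sum_{j,k}|\operatorname{Cov}(x_j,x_k)|\le\frac1N\left(\frac1{16\eta\gamma}+C\right).
\tag{A6}
$$

For the ideal readout, the variance is zero.

It remains to estimate the mean. For $\pi\in\mathcal P$, let $\mathcal J_\pi$ be the set of $j\in\{1,\ldots,N-R\}$ for which the translate of $\pi$ by $j$ lies inside the chain. Then $|\mathcal J_\pi|\ge N-R-2|\pi|$. Amplitudes are invariant under translation, so Eq. (12) gives

$$
\mathbb ES_w-\overline F_w(\mathbf u)=\sum_{\pi\in\mathcal P}\overline A_\pi(\mathbf u)\,\xi_\pi(W),
\tag{A7}
$$

where

$$
\xi_\pi(W)=\frac1N\sum_{j\in\mathcal J_\pi}(\chi_w\chi_\pi)^{(j)}(W)-\mathbf 1[\chi_\pi=\chi_w].
$$

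If $\chi_\pi=\chi_w$, then $|\xi_\pi|\le(R+2|\pi|)/N$. Otherwise, $\chi_w\chi_\pi$ is a nonempty product of distinct signs. Each translate contains, at its rightmost site, a variable that occurs in no earlier translate. The translates are thus independent uniform signs, and $\mathbb E_W\xi_\pi^4\le3/N^2$. In both cases,

$$
(\mathbb E_W\xi_\pi^4)^{1/4}\le(R+2|\pi|+2)/\sqrt N .
$$

The variables $\xi_\pi$ do not depend on $\mathbf u$. Minkowski's inequality and Eq. (13) therefore yield

$$
\left(\mathbb E_W\sup_{\mathbf u}|\mathbb ES_w-\overline F_w(\mathbf u)|^4\right)^{1/4}\le\frac C{\sqrt N}\sum_{m\ge0}2^{-m}(R+2m+2).
$$

Together with Eq. (A6), this proves Eq. (17). ∎

### 3. Proof of Proposition IV.4

Write $K=K(w)$. The *order* of a closed path is the number of indices $i$ for which $p_i$ is not diagonal. We show that every path contributing to $F_w$ has order at least $K$, and that paths of higher order are negligible. We then sum the paths of order $K$.

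*Step 1: Lower bound on the order.* Cut a closed path at its diagonal monomials, and call the pieces *excursions*. By (P2), each site belongs to an even number of the events of an excursion. Summing this parity condition over all sites up to $i$ gives the following rule.

> Within an excursion, the multiplicity of the bond $\{i,i+1\}$ has the same parity as the number of drive events at sites $\le i$.

Consider an excursion with $m_{\rm b}$ bond events, $m_{\rm d}$ drive events, and $r$ distinct bonds. Taking $i$ large shows that $m_{\rm d}$ is even. The excursion contributes $m_{\rm b}+m_{\rm d}-1$ to the order, and

$$
m_{\rm b}+m_{\rm d}-1\ge r+m_{\rm d}/2 .
\tag{A8}
$$

Indeed, if $m_{\rm d}=0$, every bond has even multiplicity, so $m_{\rm b}-1\ge2r-1\ge r$. If $m_{\rm d}\ge2$, then $m_{\rm b}\ge r$ and $m_{\rm d}-1\ge m_{\rm d}/2$. By the parity rule, equality holds only for two kinds of excursion:

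- A *hop* consists of the same bond event twice.
- A *loop* consists of two drive events and one occurrence of each bond between their sites.

Now let $\pi\in\mathcal P$ satisfy $\chi_\pi=\chi_w$. It contains each of the $2q$ drive events in Eq. (15), and these are located at distinct sites. One of them is at site $R$. Since the initial support is $\{0\}$, (P1) forces the path to use all $R$ bonds between $0$ and $R$. Summing Eq. (A8) over the excursions shows that the order is at least $R+q=K$.

*Step 2: Paths of order $K$.* If the order equals $K$, every excursion is a hop or a loop. Moreover, the drive events are exactly those in Eq. (15), each occurring once. Each bond of $[0,R]$ belongs to exactly one excursion, and no other bond occurs.

The loops thus pair the sites $a_1<a_1+2<a_2<\cdots<a_q+2$ by intervals with no common bond. The leftmost site must be paired with the next one, since otherwise their two intervals would share a bond. By induction, the loops occupy the intervals $[a_i,a_i+2]$. All remaining bonds carry hops.

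Let $0=j_0<j_1<\cdots<j_L=R$ be the endpoints of the resulting intervals. For $l\ge1$, the excursion on $[j_l,j_{l+1}]$ can act only after the support has reached a site $\ge j_l$. This requires an earlier use of the bond $\{j_l-1,j_l\}$. The excursions therefore occur from left to right.

After the excursion on $[j_{l-1},j_l]$, the monomial is diagonal and supported in $[0,j_l]$. No later event meets a site to the left of $j_l$. Because the path ends at $I$, the monomial must already be the identity at those sites. For $l<L$, it cannot be $I$, since another event follows. Hence the successive diagonal monomials are

$$
\hat n_{j_0},\ \hat n_{j_1},\ \ldots,\ \hat n_{j_{L-1}},\ I .
\tag{A9}
$$

Conversely, any concatenation of hops and loops with these events and these endpoints is a path of order $K$ with sign $\chi_w$. There are finitely many such paths.

*Step 3: Paths of higher order.* Each monomial of a path in $\mathcal P$ of length $m$ has support of size at most $m+1$. At the rate $\gamma_*$, it therefore satisfies $\operatorname{Re}\lambda\le(\kappa+2\gamma_*)(m+1)$. At a rate $\gamma\ge\gamma_*$, a nondiagonal monomial satisfies $\operatorname{Re}\lambda\ge2\gamma$. Also, $\operatorname{Re}\lambda$ is nondecreasing in $\gamma$ for every monomial. For a path of order at least $K+1$, it follows that

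$$
M_\gamma(\pi)\le M_{\gamma_*}(\pi)\left(\frac{(\kappa+2\gamma_*)(m+1)}{2\gamma}\right)^{K+1}.
$$

By Eq. (A5), all such paths together contribute $O(\gamma^{-K-1})$, uniformly in $v$.

*Step 4: Duration of the excursions.* Fix a path from Step 2. In its amplitude, use the holding times $t_i=s_{i+1}-s_i\in(0,\infty)$, for $0\le i<m$, as integration variables. Let $\delta$ be the sum of the $K$ holding times of nondiagonal monomials. Let $s_i'$ be obtained from $s_i$ by setting these holding times to zero. Then $s_i'\le s_i\le s_i'+\delta$, and all events of one excursion have the same $s_i'$.

The jumps of $v$ lie in a translate of $\mathbb Z$. Thus $v(s_i)\ne v(s_i')$ is possible only if $[s_i',s_i'+\delta]$ meets this translate. Fix all variables except $t_0$. Since $s_i'$ equals $t_0$ plus a constant, this condition confines $t_0$ to a $1$-periodic set of length at most $\delta$ per period. The integral of $e^{-\kappa t_0}$ over this set is at most $\delta/(1-e^{-\kappa})$.

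The integral of $\delta e^{-2\gamma\delta}$ over the $K$ nondiagonal holding times equals $K(2\gamma)^{-K-1}$. Replacing every $v(s_i)$ by $v(s_i')$ therefore changes the amplitude by $O(\gamma^{-K-1})$, uniformly in $v$.

After this replacement, the nondiagonal holding times integrate to

$$
\prod_{p_i\text{ nondiagonal}}\frac1{\lambda(p_i)}=\gamma^{-K}\prod_{p_i\text{ nondiagonal}}\frac1{2|p_i|_\sigma}+O(\gamma^{-K-1}).
\tag{A10}
$$

By Eq. (A9), every diagonal holding time has weight $e^{-\kappa t}$. There are $\ell_i+1$ of them between the $(i-1)$th loop, or the start if $i=1$, and the $i$th loop. The convolution of their weights is $g_{\ell_i}$. The diagonal holding times therefore integrate to $I_w(v)$.

*Step 5: The coefficient.* Let $\mathcal G$ divide a nondiagonal monomial $p$ by $|p|_\sigma$. Equivalently, it divides a Pauli string by its number of $X$ and $Y$ factors. By Eqs. (A9) and (A10), the total coefficient of $\gamma^{-K}I_w(v)$ is a product over the excursions. The factor for one excursion is obtained by applying its events to its initial monomial in all distinct orders, inserting $\mathcal G/2$ between consecutive events, and extracting the coefficient of its final monomial.

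Label the sites of the excursion by $1,2$ or $1,2,3$, and set

$$
\mathsf D_j=\tfrac i2[X_j,\,\cdot\,],\qquad\mathsf B_j=\tfrac i2[X_jX_{j+1}+Y_jY_{j+1},\,\cdot\,].
$$

The event operators are $2\alpha\mathsf D_j$ and $2J\mathsf B_j$. The Pauli relations give

$$
\begin{gathered}
\mathsf D_jZ_j=Y_j,\qquad\mathsf D_jY_j=-Z_j,\qquad\mathsf D_jX_j=0,\\
\mathsf B_jZ_j=Y_jX_{j+1}-X_jY_{j+1},\qquad\mathsf B_jX_j=Z_jY_{j+1},\qquad\mathsf B_jY_j=-Z_jX_{j+1},\\
\mathsf B_j(Y_jX_{j+1}-X_jY_{j+1})=2(Z_{j+1}-Z_j).
\end{gathered}
$$

For a hop, $\mathsf B_1\mathcal G\mathsf B_1Z_1=Z_2-Z_1$. Including the prefactor $(2J)^2/2$, a hop maps $\hat n_1$ to $2J^2(\hat n_2-\hat n_1)$. Its factor is $2J^2$.

For a loop acting on $Z_1$, the result vanishes unless $\mathsf B_1$ precedes $\mathsf B_2$ and $\mathsf B_2$ precedes $\mathsf D_3$. This leaves four orders. With $P=Y_1X_2-X_1Y_2$ and $P'=Y_1Z_2Y_3+X_1Z_2X_3$, they are as follows.

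| Order of application | Successive images of $Z_1$ | Factor from $\mathcal G$ |
|---|---|---|
| $\mathsf D_1,\mathsf B_1,\mathsf B_2,\mathsf D_3$ | $Y_1,\ -Z_1X_2,\ -Z_1Z_2Y_3,\ Z_1Z_2Z_3$ | $1$ |
| $\mathsf B_1,\mathsf D_1,\mathsf B_2,\mathsf D_3$ | $P,\ -Z_1X_2,\ -Z_1Z_2Y_3,\ Z_1Z_2Z_3$ | $1/2$ |
| $\mathsf B_1,\mathsf B_2,\mathsf D_1,\mathsf D_3$ | $P,\ P',\ -Z_1Z_2Y_3,\ Z_1Z_2Z_3$ | $1/4$ |
| $\mathsf B_1,\mathsf B_2,\mathsf D_3,\mathsf D_1$ | $P,\ P',\ -Y_1Z_2Z_3,\ Z_1Z_2Z_3$ | $1/4$ |

The four contributions sum to $2Z_1Z_2Z_3$. Including the prefactor $(2\alpha)^2(2J)^2/2^3$, a loop maps $\hat n_1=(I+Z_1)/2$ to

$$
2\alpha^2J^2\,(2\hat n_1-I)(2\hat n_2-I)(2\hat n_3-I).
$$

The coefficient of $\hat n_3$ is $4\alpha^2J^2$, which is the factor for each of the first $q-1$ loops. The coefficient of $I$ is $-2\alpha^2J^2$, which is the factor for the last loop. Multiplying these by the factors of the $\ell_1+\cdots+\ell_q$ hops gives $\zeta_w$. Hence $F_w=\gamma^{-K}\zeta_wI_w+O(\gamma^{-K-1})$, uniformly in $v$. ∎

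### 4. Proof of Lemma IV.5

The definition of $\mathbf u^\tau$ and Eq. (18) make sense for every $\mathbf u\in\mathcal U$. Continuity of $\overline I_w$ follows from dominated convergence. Let $\mathcal V$ be the closed span of the constants and all $\overline I_w$.

The kernels $g_\ell$ with $\ell\ge1$ span a dense subspace of $L^1(0,\infty)$. To see this, let a bounded function annihilate all of them. Every derivative of positive order of its Laplace transform then vanishes at $\kappa$, so the transform is constant on the right half-plane. It tends to zero at $+\infty$ and therefore vanishes. By uniqueness of the Laplace transform, the function is zero almost everywhere.

Equation (18) is multilinear in its kernels and bounded in their $L^1$ norms. Thus $\mathcal V$ contains the functions obtained by substituting arbitrary $L^1$ kernels. Fix integers $0=k_0\le k_1\le\cdots\le k_q$, and take the $i$th kernel to be

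$$
\delta^{-1}\mathbf 1_{[k_i-k_{i-1},\,k_i-k_{i-1}+\delta]},\qquad 0<\delta<1/q .
$$

On the support of the integrand, $t_1+\cdots+t_i\in[k_i,k_i+q\delta]$. For $v=\mathbf u^\tau$ with $0\le\tau<1-q\delta$, the integral is therefore exactly

$$
\prod_{i=1}^qu_{k_i,\mu_i}u_{k_i,\nu_i}.
\tag{A11}
$$

For the remaining $\tau\in[0,1]$, it is bounded uniformly in $\mathbf u$ and $\delta$. Letting $\delta\to0$ shows, for both readouts, that $\mathcal V$ contains every product (A11).

These products and the constants span an algebra. If two histories agree on this algebra, then $u_ku_k^\top=u_k'u_k'^\top$, and hence $u_k'=\pm u_k$, for every $k$. The assumption on $D$ gives $u_k'=u_k$. By the Stone–Weierstrass theorem, $\mathcal V=C(\mathcal U)$. ∎

### 5. Proofs of Proposition III.2 and Theorem III.1

*The error bound.* Assume (i), so that $\zeta_w\ne0$ for every word. By Lemma IV.5, choose a finite sum $\beta_0+\sum_w\beta_w\overline I_w$ within $\varepsilon$ of $f$ in the uniform norm. For the readout (21) and $\gamma\ge\gamma_*$, Proposition IV.4 gives

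$$
\mathcal E_N(f)\le\varepsilon+\sum_w\left|\frac{\beta_w}{\zeta_w}\right|\left(\frac{C_w}\gamma+\gamma^{K(w)}\Delta_{w,N}\right).
\tag{A12}
$$

Averaging over $W$ and applying Proposition IV.3 proves Eq. (7), with $K$ the largest $K(w)$ in the sum. If $f$ is itself such a finite sum, we may take $\varepsilon=0$. This proves Proposition III.2.

*(i) implies (ii).* For large $N$, we have $\gamma_N\ge\gamma_*$. By Eq. (17) and Markov's inequality, the probability that $\Delta_{w,N}>N^{-1/8}$ is at most $C_w^4N^{-3/2}$. There are countably many words. The Borel–Cantelli lemma and $\log\gamma_N/\log N\to0$ thus imply that, almost surely,

$$
\gamma_N^{K(w)}\Delta_{w,N}\to0\quad\text{for every word }w .
$$

On this event, Eq. (A12) gives $\limsup_N\mathcal E_N(f)\le\varepsilon$ for every $f$ and every $\varepsilon>0$. This proves (ii), which clearly implies (iii).

*(iii) implies (i).* Fix any $W$. The root mean squared error is at least $|\mathbb Ey-f(\mathbf u)|$, so it suffices to consider mean outputs. There are three ways in which (i) can fail.

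First, suppose that $\pm u_*\in D$ for some $u_*\ne0$. Conjugation by $\prod_jZ_j$ exchanges $L_u$ and $L_{-u}$, and fixes $\rho_0$ and every $\hat n_j$. The histories $(u_*,0,\ldots)$ and $(-u_*,0,\ldots)$ therefore have the same mean output. For $f(\mathbf u)=u_*^\top u_0$, we obtain $\mathcal E_N(f)\ge|u_*|^2$ for every $N$.

Second, suppose that $\alpha J=0$. If $\alpha=0$, every $\mathbb Ex_j$ vanishes. If $J=0$, the function $\mathbf u\mapsto\mathbb Ex_j$ is determined by the $j$th row of $W$. In either case, for each $N$, the mean outputs form a space of dimension at most $2^d+1$. Choose $M=2^d+2$ distinct histories $\mathbf u^{(k)}\in\mathcal U_0$ and continuous targets with $f_i(\mathbf u^{(k)})=\delta_{ik}$. Suppose that $\mathcal E_N(f_i)<1/M$ for all $i$. The matrix of the corresponding mean outputs at these histories is then strictly diagonally dominant and has rank $M$, which is impossible. Hence some $f_i$ has $\mathcal E_N(f_i)\ge1/M$ for infinitely many $N$.

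Third, suppose that $\kappa=0$, and fix $N$. With $\|\cdot\|_2$ denoting the Hilbert–Schmidt norm, Eq. (2) gives

$$
\frac{\mathrm d}{\mathrm dt}\operatorname{Tr}\rho^2=-\gamma\sum_j\|[Z_j,\rho]\|_2^2,\qquad
\left|\frac{\mathrm d}{\mathrm dt}\operatorname{Tr}(\rho Z_j)\right|\le\|H_u\|_2\,\|[Z_j,\rho]\|_2 .
$$

The derivative of each population is therefore square integrable on $(0,\infty)$. Along any input sequence, the difference between consecutive mean outputs tends to zero. Let the input alternate between $0$ and some $u_*\ne0$, and take $f(\mathbf u)=|u_0|$. Consecutive targets differ by $|u_*|$, so $\mathcal E_N(f)\ge|u_*|/2$ for every $N$.

Thus (iii) fails in each case. ∎

### 6. Proof of Corollary III.3

Fix $N$ with $\gamma_N\ge\gamma_*$. By Eq. (A4), the paths of length $m$ contribute at most $\theta^{-N}2^{-m}$ to Eq. (11) in operator norm. In a path that is not closed, every monomial differs from $I$ and has $\operatorname{Re}\lambda\ge\kappa/2$. Its amplitude over a time $t$ is therefore $O(t^me^{-\kappa t/2})$, uniformly in the input.

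By dominated convergence, the nonidentity part of $\Lambda^*_{t,t'}(p)$ tends to zero as $t-t'\to\infty$, uniformly in the input. The reservoir thus forgets its initial state uniformly, which gives the ESP. Its state is a uniform limit of continuous functions of finitely many inputs, which gives the FMP.

In particular, the ideal features are continuous on $\mathcal U$. For the ideal readout, the supremum in Eq. (6) may therefore be taken over all of $\mathcal U$. Since $C(\mathcal U)$ is dense in $L^2$ for every Borel probability measure, Theorem III.1 shows that the distance from any target to the feature space tends to zero. Its capacity tends to one. Enlarging the feature space cannot decrease the capacity. ∎

### 7. Proof of Theorem III.4

Let $M=|U|$, and choose $T$ such that every history in $U$ satisfies $u_k=0$ for $k\ge T$. By Lemma IV.5, there are words $w_1,\ldots,w_{M-1}$ for which

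$$
1,\ \overline I_{w_1},\ \ldots,\ \overline I_{w_{M-1}}
$$

restrict to a basis of $\mathbb R^U$. Let $\Phi(\gamma)$ be the determinant of the matrix whose columns are the restrictions of $1,\overline F_{w_1},\ldots,\overline F_{w_{M-1}}$ to $U$.

For $\mathbf u\in U$, each $\overline A_\pi(\mathbf u)$ is an entire function of $\gamma$, since the domain of integration is bounded. By Eq. (13) in regime (B), the path sums converge uniformly on $\operatorname{Re}\gamma>-\kappa/4$. Hence $\Phi$ is holomorphic on this half-plane. By Proposition IV.4,

$$
\gamma^{K(w_1)+\cdots+K(w_{M-1})}\,\Phi(\gamma)
$$

has a nonzero limit as $\gamma\to+\infty$. The zeros of $\Phi$ in $[0,\infty)$ are therefore isolated and lie in a compact subset of the half-plane. There are finitely many of them.

Fix $\gamma>0$ with $\Phi(\gamma)\ne0$. Every $f:U\to\mathbb R$ then has an exact representation

$$
f=\beta_0+\sum_{i=1}^{M-1}\beta_i\overline F_{w_i}\quad\text{on }U,
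$$

with real coefficients satisfying $|\beta_i|\le C\max_U|f|$. The readout $y=\beta_0+\sum_i\beta_iS_{w_i}$ has root mean squared error at most $\sum_i|\beta_i|\Delta_{w_i,N}$ on $U$. Proposition IV.3 in regime (B) proves Eq. (8), and also bounds the mean squared error over signs and outcomes by $O(1/N)$. Almost sure convergence follows from Eq. (17) and the Borel–Cantelli lemma, as in Appendix A 5. ∎
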